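# On the Extrapolation Horizon of Analytic Kernels and the Rate of Non-Inclusion in Their Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study analytic translation-invariant kernels on \(\mathbb R^d\) whose spectral density is locally bounded away from zero and has a negative logarithm asymptotic to a convex function of a norm. We prove that exact data at \(n\) points of a bounded set have a sharp horizon. For an explicit radius \(T_n\), the conditional variance tends to zero within distance \((1-\varepsilon)T_n\) and to the prior variance beyond distance \((1+\varepsilon)T_n\). This holds for arbitrary points on the line, for independent points with a bounded density in any dimension and, if the spectral tail is exponential, for quasi-uniform points. When the spectral density is continuous or has a power singularity at the origin, we deduce the exact rate and constant with which the norms of the kernel interpolants of a polynomial diverge.

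## 1 Introduction

A function lies in a reproducing kernel Hilbert space (RKHS) precisely when the norms of its kernel interpolants are bounded. When it does not, statistical applications depend on how fast the norms grow. If \(I_nf\) is the interpolant of \(f\) at \(n\) points, then \(\|I_nf\|_K^2/n\) is the maximum likelihood estimate of the scale of a Gaussian process model, and \(\|I_n1\|_K^{-2}\) is the variance of the best linear unbiased estimator of a constant mean.

Non-zero polynomials are absent from the RKHS of the Gaussian kernel (Steinwart et al., 2006; Minh, 2010), and Dette and Zhigljavsky (2021) extended this under moment determinacy conditions. Karvonen (2021, 2026) gave a geometric explanation for decaying analytic kernels: a function on a bounded domain is excluded because its analytic continuation fails to vanish at infinity. Finitely many points in a bounded set must therefore detect the function far away from that set. We ask how far they see.

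It is known that the conditional variance of an analytic process can vanish in the limit on fixed sets away from the data (Vazquez and Bect, 2010; Yarotsky, 2013; Karvonen and Oates, 2026). Growth rates of norms have been computed in special cases. Xu and Stein (2017) treated the univariate Gaussian kernel with constant data on a grid and with derivative data at one point, and conjectured the rate for monomials on a grid (see also Karvonen, 2023, Section 6). Dette and Zhigljavsky (2021, Section 4) obtained further rates for derivative data. For such data the quantity \(\|I_n1\|_K^{-2}\) is a Christoffel function, whose asymptotics are classical for smooth exponential weights (Levin and Lubinsky, 2001). Extrapolation from perturbed data has been studied by Demanet and Townsend (2019), Batenkov et al. (2019) and Trefethen (2020).

Here we find the distance for the kernels and point sets in Assumptions 2.1 and 2.2. Theorem 2.10 gives a radius \(T_n\), depending only on the kernel and on \(n\), at which the conditional variance passes from zero to its prior value. Theorem 2.11 shows that, for band-limited functions, the data act like observations on the whole ball of radius \(T_n\). In particular, if the kernel is also integrable and \(f\) is a non-zero polynomial, then

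\[
\|I_nf\|_K^2\sim\frac{\int_{|x|\le T_n}f(x)^2\,dx}{\int_{\mathbb R^d}K(x,0)\,dx}.
\]

With unit lengthscale, \(T_n\sim(d!\,n)^{1/(2d)}\) for the Gaussian kernel and \(T_n\sim(\pi d)^{-1}\log n\) for every inverse multiquadric.

The radius is expressed through Mhaskar–Rakhmanov–Saff numbers, which Batenkov et al. (2019) also use for extrapolation. Estimates related to our Lemma 2.4 appear in Bizeul and Klartag (2025) and Koehler and Wu (2025). Most of the work below consists in passing from polynomials to scattered points without losing the constant.

## 2 Results

Let \(|\cdot|\) be any norm on \(\mathbb R^d\) and \(|\omega|_*=\max_{|x|\le1}x\cdot\omega\) its dual. Their closed balls about the origin are \(B(r)\) and \(B_*(r)\). The space of polynomials of total degree at most \(k\) is \(\Pi_k\). We write \(\hat\varphi(\omega)=\int e^{ix\cdot\omega}\varphi(x)\,dx\) and \(\|F\|_w^2=\int|F|^2w\,d\omega\). Positive constants \(c\) and \(C\) do not depend on \(n\) and may change from line to line. We consider kernels

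\[
K(x,y)=\int_{\mathbb R^d}e^{i(x-y)\cdot\omega}S(\omega)\,d\omega .
\]

**Assumption 2.1.** The density \(S\) is even, integrable and bounded below by a positive constant on each bounded set. Moreover, \(\log S(\omega)\sim-2Q(|\omega|_*)\) as \(|\omega|_*\to\infty\), where \(Q\) is convex on \([0,\infty)\), \(Q(0)=0\) and \(Q(r)>0\) for \(r>0\).

Put \(\kappa=\lim_{r\to\infty}Q(r)/r\in(0,\infty]\).

**Assumption 2.2.** Each \(X_n\) is a set of \(n\) points in a fixed ball \(B(\rho)\), and one of the following holds.

- (D1) \(d=1\).
- (D2) \(X_n\) consists of the first \(n\) terms of an independent and identically distributed sequence with a bounded density. Statements are then understood to hold almost surely.
- (D3) \(\kappa<\infty\), the points of \(X_n\) have mutual distances at least \(cn^{-1/d}\), and every point of a fixed non-empty open subset of \(B(\rho)\) is within \(Cn^{-1/d}\) of \(X_n\).

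Both assumptions are in force throughout this section. The RKHS \(H_K\) consists of the real functions \(h(x)=\int e^{ix\cdot\omega}g(\omega)S(\omega)\,d\omega\) with \(\|h\|_K=\|g\|_S<\infty\). For \(0<\lambda<1\), convexity gives \(Q(\lambda r)\le\lambda Q(r)\). Together with the Cauchy–Schwarz inequality this yields

\[
S(\omega)\ge c\,e^{-2Q(|\omega|_*/\lambda)}\qquad\text{and}\qquad\int e^{Q(\lambda|\omega|_*)}|g|S\,d\omega\le C\|h\|_K. \tag{2.1}
\]

Let \(I_nf\) be the element of \(H_K\) of least norm that equals \(f\) on \(X_n=\{x_1,\dots,x_n\}\). Let \(E_n\) be the complex span of the functions \(\omega\mapsto e^{ix_j\cdot\omega}\). The conditional variance, or squared power function, is

\[
V_n(x)=\sup\{h(x)^2:\|h\|_K\le1,\ h|_{X_n}=0\}=\min_{F\in E_n}\|e^{ix\cdot\omega}-F\|_S^2 . \tag{2.2}
\]

The inclusion criterion of Aronszajn (1950), applied on \(X_n\), takes the form

\[
\|I_nf\|_K=\sup\Big\{\Big|\sum_jc_jf(x_j)\Big|:\Big\|\sum_jc_je^{ix_j\cdot\omega}\Big\|_S\le1\Big\}. \tag{2.3}
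\]

To define the horizon, set

\[
\mu(a)=\frac2\pi\int_0^a\frac{tQ'(t)}{\sqrt{a^2-t^2}}\,dt=\frac{2a}\pi\int_0^{\pi/2}Q'(a\sin\theta)\sin\theta\,d\theta .
\]

The ratio \(\mu(a)/a\) is positive, continuous and non-decreasing, with limit \(2\kappa/\pi\). Thus \(\mu\) has an increasing inverse \(a(s)\) on \((0,\infty)\), the Mhaskar–Rakhmanov–Saff number. Define

\[
\tau(s)=\int_1^s\frac{du}{a(u)},\qquad m=(d!\,n)^{1/d},\qquad T_n=\tau(m). \tag{2.4}
\]

The function \(\tau\) is concave and \(s/a(s)\) is non-decreasing. Hence, for fixed \(0<\theta<1\) and \(s\to\infty\),

\[
\frac{\log s}{a(1)}\le\tau(s)=o(s),\qquad\frac{s-1}{a(s)}\le\tau(s),\qquad\tau(\theta s)\ge(\theta-o(1))\tau(s), \tag{2.5}
\]

and

\[
\tau(s)\sim\frac{2\kappa}{\pi}\log s\quad\text{if }\kappa<\infty. \tag{2.6}
\]

### 2.1 Weighted Polynomials

Let \(g_a(z)=\log|z/a+\sqrt{z^2/a^2-1}|\ge0\) be the Green function of \(\mathbb C\setminus[-a,a]\), extended by zero to the interval. It satisfies \(g_a(z)\le g_a(|z|)+1\). The Bernstein–Walsh inequality states that \(|P(z)|\le e^{kg_a(z)}\sup_{[-a,a]}|P|\) if \(\deg P\le k\). By Cauchy's estimate, the coefficients of \(P(u)=\sum p_ju^j\) then satisfy

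\[
|p_j|\le3^ka^{-j}\sup_{[-a,a]}|P|. \tag{2.7}
\]

In several variables, expansion in the Legendre polynomials of an inscribed cube shows that, for a fixed ball \(B\) about the origin and all \(k\ge1\),

\[
\sum_\beta|p_\beta|\le C^k\|p\|_{L^2(B)}\quad\text{for every } p=\sum_\beta p_\beta x^\beta\in\Pi_k. \tag{2.8}
\]

The next identity is a case of a formula of Buyarov and Rakhmanov (1999).

**Lemma 2.3.** For \(r\ge0\) we have \(Q(r)=\int_0^\infty g_{a(s)}(r)\,ds\).

**Proof.** For \(a\le r\) we have \(g_a(r)=\int_a^r r\,b^{-1}(r^2-b^2)^{-1/2}\,db\). By Fubini's theorem, the integral in the statement equals

\[
\int_0^r\frac{r\mu(b)\,db}{b\sqrt{r^2-b^2}}=\frac2\pi\int_0^rQ'(t)\int_t^r\frac{tr\,db}{b\sqrt{(b^2-t^2)(r^2-b^2)}}\,dt .
\]

The inner integral is \(\pi/2\). \(\square\)

The following two lemmas identify \(\tau(s)\) as the largest frequency that weighted polynomials of degree \(s\) can reproduce.

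**Lemma 2.4.** Let \(0<\lambda<1\) and \(M>0\). If \(s\) is sufficiently large and \(|t|\le\lambda\tau(s)\), there is a polynomial \(P\) of degree at most \(s\) such that

\[
|e^{itu}-P(u)|\le e^{-M\tau(s)}e^{Q(|u|)}\quad\text{for all }u\in\mathbb R .
\]

**Proof.** Let \(\theta=\lambda^{1/3}\), let \(b\) be the largest integer with \(\tau(b)\le(1-\theta)\tau(s)\), and let \(J=\lfloor s/b\rfloor\). By (2.5), \(b\to\infty\), \(\tau(s)=o(b)\) and \(J\le s=e^{o(b)}\). Put \(r_j=a(jb)/\theta\). Then

\[
\sum_{j=1}^J\frac{\theta b}{r_j}\ge\theta^2\int_b^{(J+1)b}\frac{du}{a(u)}\ge\theta^2(\tau(s)-\tau(b))\ge|t| .
\]

We may therefore write \(t=t_1+\dots+t_J\) with \(|t_j|r_j\le\theta b\).

By Bernstein's theorem on functions analytic in an ellipse (Trefethen, 2013, Theorem 8.2), some polynomial \(P_j\) of degree at most \(b\) approximates \(e^{it_ju}\) on \([-r_j,r_j]\) with error at most \(2e^{\theta b\sinh y-by}/(e^y-1)\), where \(y>0\) is arbitrary. For a small fixed \(y\) and large \(b\), this is at most \(e^{-2cb}\). Let \(P=P_1\cdots P_J\). If \(|u|\le r_1\), then

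\[
|e^{itu}-P(u)|\le(1+e^{-2cb})^J-1\le e^{-cb}.
\]

If \(|u|>r_1\), the Bernstein–Walsh inequality and Lemma 2.3 give

\[
|P(u)|\le2\exp\Big(\sum_{j=1}^Jb\,g_{a(jb)}(\theta u)\Big)\le2e^{Q(\theta|u|)}.
\]

Here \(\theta|u|>a(b)\). Since \(rg_a'(r)\ge1\) for \(r>a\), Lemma 2.3 also gives \(Q(|u|)-Q(\theta|u|)\ge b\log(1/\theta)\). The error is thus at most \(3\theta^be^{Q(|u|)}\). The claim follows from \(\tau(s)=o(b)\). \(\square\)

**Lemma 2.5.** Let \(0<\lambda<1\) and \(L>0\). There is \(C\) such that the following holds for all sufficiently large integers \(k\) and all integers \(N\ge k\). If \(R=a(k)\), \(\deg P\le N\), and \(z\) is non-real with \(|z|\le L\), then

\[
|P(z)|\le\frac{Ce^{T'|\operatorname{Im}z|}}{|\operatorname{Im}z|^{1/2}}\,\|Pe^{-Q(|\cdot|)}\|_{L^2(-R,R)},\quad\text{where}\quad T'=\frac1\lambda\Big(\tau(k)+\frac{N+1-k}R\Big).
\]

**Proof.** The function

\[
W(z)=\int_0^kg_{a(s)}(z)\,ds+(N+1-k)g_R(z)
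\]

is continuous on \(\mathbb C\) and, by Lemma 2.3, equals \(Q(|z|)\) on \([-R,R]\). The difference \(W-(N+1)g_R\) is harmonic on the complement of \([-R,R]\) in the Riemann sphere, which is simply connected. Hence \(|P|e^{-W}\) is the modulus of a function that is holomorphic on this complement and vanishes at infinity. Cauchy's formula on contours shrinking to the interval yields

\[
|P(z)|e^{-W(z)}\le\frac1\pi\int_{-R}^R\frac{|P(u)|e^{-Q(|u|)}}{|u-z|}\,du\le\frac{\|Pe^{-Q(|\cdot|)}\|_{L^2(-R,R)}}{(\pi|\operatorname{Im}z|)^{1/2}} .
\]

If \(a\ge L/\sqrt{1-\lambda^2}\), then \(|\nabla g_a(\zeta)|=|\zeta^2-a^2|^{-1/2}\le1/(\lambda a)\) for non-real \(\zeta\) with \(|\zeta|\le L\). Therefore \(g_a(z)\le|\operatorname{Im}z|/(\lambda a)\). The values of \(s\) for which \(s\le1\) or \(a(s)<L/\sqrt{1-\lambda^2}\) contribute at most a constant to \(W(z)\). Thus \(W(z)\le C+T'|\operatorname{Im}z|\). \(\square\)

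### 2.2 Point Sets

Two properties will allow us to compare values on \(X_n\) with derivatives of order about \(m\) at a single point. Write \(\|h\|_{(k)}=\sup_{|v|=1}\sup_{\mathbb R^d}|\partial_v^kh|\), and let \(A\ge1\).

We say that \(X_n\) has property \(Z(k,r,A)\) if there is \(x_0\in B(\rho)\) such that every real \(h\in C^k(\mathbb R^d)\) vanishing on \(X_n\) satisfies

\[
|\partial_v^jh(x_0)|\le A^k\frac{r^{k-j}}{(k-j)!}\|h\|_{(k)}\quad\text{for }0\le j<k\text{ and }|v|=1 .
\]

We say that \(X_n\) has property \(U(k,A)\) if

\[
|\partial^\alpha F(0)|\le A^{|\alpha|}\max_{|\beta|\le k}|\partial^\beta F(0)|\quad\text{for all }F\in E_n\text{ and all multi-indices }\alpha .
\]

We use the Remez inequality of Brudnyi and Ganzburg (1973): if \(B\) is a convex body, \(E\subset B\) has positive measure and \(p\in\Pi_k\) is real, then

\[
\sup_B|p|\le\Big(\frac{4d\operatorname{vol}B}{\operatorname{vol}E}\Big)^k\sup_E|p| . \tag{2.9}
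\]

For \(0<\delta<1/4\), let \(k(s)\) be the largest \(k\) with \(\dim\Pi_k\le(1-\delta)s\). Then \(k(s)\le(d!\,s)^{1/d}\) and \(k(s)\sim((1-\delta)d!\,s)^{1/d}\). Choose \(s_0\) such that \(k(s)\ge1\) and \(\dim\Pi_{k(s)}-1\ge(1-2\delta)s\) for \(s\ge s_0\). The next proof combines Fekete's extremal choice of nodes with the counting argument of sample compression (Floyd and Warmuth, 1995).

**Lemma 2.6.** Under (D2) there is \(C\), depending only on \(\delta\), \(B(\rho)\) and the bound on the density, such that the following holds almost surely for all large \(n\). Every \(Y\subset X_n\) of cardinality \(s\ge s_0\) contains a unisolvent set for \(\Pi_{k(s)}\) whose Lagrange polynomials are bounded on \(B(\rho)\) by \((Cn/s)^{Ck(s)}\).

**Proof.** Write \(k=k(s)\). By (2.9), a sample point \(x\) satisfies \(|p(x)|\le\eta^k\sup_{B(\rho)}|p|\) with probability at most \(C_0\eta\), for any fixed non-zero \(p\in\Pi_k\). Define \(\eta\) by \(C_0\eta=(s/(2en))^{3/\delta}\).

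Fix the indices of \(Y\) and of a subset \(Y'\) of cardinality \(\dim\Pi_k\). Almost surely \(Y'\) is unisolvent. Let \(p\) be its Lagrange polynomial of largest supremum on \(B(\rho)\). Call the pair \((Y,Y')\) bad if this supremum is at least \(\eta^{-k}\) while \(|p|\le1\) on \(Y\setminus Y'\). Conditioning on \(Y'\) shows that this has probability at most \((C_0\eta)^{\delta s}\). There are at most \((2en/s)^s\) pairs for each \(s\), so a bad pair exists with probability at most

\[
\sum_{s=s_0}^n\Big(\frac s{2en}\Big)^{2s}\le Cn^{-2}.
\]

By the Borel–Cantelli lemma there are eventually no bad pairs. Given \(Y\), choose \(Y'\) to maximise the modulus of the Vandermonde determinant. Its Lagrange polynomials are bounded by one on \(Y\), and hence by \(\eta^{-k}\) on \(B(\rho)\). \(\square\)

**Lemma 2.7.** Let \(0<\delta<1\).

(a) Under (D1) or (D2) there is \(A\) such that, for large \(n\), property \(Z(k,\rho,A)\) holds for some \(k\in[(1-\delta)m,m]\).

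(b) There is \(A\) such that for every sufficiently small \(r>0\) there is \(c>0\) for which, for large \(n\), property \(Z(k,r,A)\) holds for some \(k\in[cm,m]\).

(c) There is \(A\) such that, for large \(n\), property \(U(k,A)\) holds with \(k=\lfloor(1+\delta)m\rfloor\) under (D1) or (D2), and with \(k=\lfloor Cm\rfloor\) for some \(C\ge1\) under (D3).

Under (D2) it suffices to consider rational \(\delta\) and \(r\), so one null set serves for all parameters.

**Proof.** *Case (D1).* Suppose that \(h\) has \(k\) zeros in \(x_0+B(r)\). By Rolle's theorem \(h^{(j)}\) has \(k-j\) zeros there, and the remainder formula for polynomial interpolation gives \(Z(k,r,1)\). Taking \(k=n\) proves (a), and the pigeonhole principle proves (b).

For (c), observe that \(F=\sum c_je^{ix_j\cdot\omega}\) has \(\partial^\alpha F(0)=i^{|\alpha|}\sum c_jx_j^\alpha\). In any dimension it therefore suffices to show that, for \(|\alpha|>k\), the monomial \(x^\alpha\) agrees on \(X_n\) with an element of \(\Pi_k\) whose coefficients have absolute sum at most \(A^{|\alpha|}\). If \(X_n\subset[-b,b]\), Newton's form of the interpolant of \(x^l\) bounds this sum by \(\sum_j\binom ljb^{l-j}(1+b)^j=(1+2b)^l\).

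*Two reductions.* Suppose that \(B'=x_0+B(r)\) and

\[
\sup_{B'}|p|\le A_0^k\max_{X_n\cap B'}|p|\quad\text{for all real }p\in\Pi_k. \tag{2.10}
\]

The Taylor polynomial of \(h\) at \(x_0\) of degree \(k-1\) differs from \(h\) on \(B'\) by at most \(r^k\|h\|_{(k)}/k!\). If \(h\) vanishes on \(X_n\), this polynomial is thus bounded on \(B'\) by \(A_0^kr^k\|h\|_{(k)}/k!\). Applying (2.7) on lines through \(x_0\) gives \(Z(k,r,3A_0)\).

For (c) it suffices to find, for each \(z\in X_n\), a polynomial \(q_z\in\Pi_k\) such that

\[
q_z(z)=1,\qquad q_z=0\text{ on }X_n\setminus\{z\},\qquad\sup_{B(\rho)}|q_z|\le e^{Cm}. \tag{2.11}
\]

Indeed, \(x^\alpha=\sum_zz^\alpha q_z(x)\) on \(X_n\), and (2.8) bounds the coefficients as required because \(|\alpha|>k\) implies \(|\alpha|\ge m\).

*Case (D2).* Lemma 2.6, with \(Y=X_n\) and \(\delta/4\) in place of \(\delta\), gives (2.10) on \(B(\rho)\). This proves (a).

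For (b), cover \(B(\rho)\) by at most \((3\rho/r)^d\) balls of radius \(r\le\rho\) centred in \(B(\rho)\). One of them, \(B'\), has probability at least \((r/(3\rho))^d\), and so eventually contains a fixed proportion of \(X_n\). The points falling in \(B'\) are independent. After \(B'\) is mapped onto \(B(1)\), their density has a bound independent of \(r\). Lemma 2.6 therefore gives (2.10) with \(cm\le k\le m\) and \(A_0\) independent of \(r\).

For (c), apply Lemma 2.6 with a small parameter \(\delta'\). Fix \(z\in X_n\) and put \(Y_0=X_n\). Suppose that \(Y_t\ni z\) has cardinality \(s_t\ge s_0\). The Lagrange polynomials supplied by the lemma sum to one, so one of them has modulus at least \(1/\dim\Pi_{k(s_t)}\) at \(z\). Divide it by its value at \(z\) to obtain \(p_t\), and set \(Y_{t+1}=\{y\in Y_t:p_t(y)\ne0\}\). Then \(z\in Y_{t+1}\), \(s_{t+1}\le2\delta's_t\), and

\[
\deg p_t\le m\Big(\frac{s_t}n\Big)^{1/d},\qquad\log\sup_{B(\rho)}|p_t|\le Cm\Big(\frac{s_t}n\Big)^{1/d}\log\frac{Cn}{s_t}\le Cm\Big(\frac{s_t}n\Big)^{1/(2d)} .
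\]

Stop when fewer than \(s_0\) points remain. The product of the \(p_t\) has degree at most \(m/(1-(2\delta')^{1/d})\) and is bounded by \(e^{Cm}\).

By the Borel–Cantelli lemma, the points of \(X_n\) eventually have mutual distances at least \(n^{-4}\). Each remaining point other than \(z\) can thus be removed by an affine factor that equals one at \(z\) and is bounded by \(Cn^4\). For small \(\delta'\) this proves (2.11).

*Case (D3).* Madych and Nelson (1992, Lemma 1) prove that there is \(\gamma_d\) with the following property. If a cube is divided into \(l^d\) equal cubes with \(l\ge\gamma_d(k+1)\), and each contains a point of a finite set \(Y\), then every \(p\in\Pi_k\) is bounded on the cube by \(e^{2d\gamma_d(k+1)}\max_Y|p|\). Apply this to a cube inscribed in a ball \(B'\) of radius \(r\) within the open set in (D3). With (2.9) it gives (2.10) for \(k=\lfloor cm\rfloor\), with \(A_0\) independent of \(r\). This proves (b).

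For (c), let \(l\) be odd and let \(u(t)=\sin(l\arcsin t)/(lt)\). This even polynomial has degree \(l-1\) and satisfies \(u(0)=1\) and \(|u(t)|\le\min\{1,1/(l|t|)\}\) on \([-1,1]\). Put \(p_i(x)=u(\|x-x_i\|_2/\Delta)^{d+1}\), where \(\Delta\) is the Euclidean diameter of \(B(\rho)\). Separation of the points gives

\[
\sum_{j\ne i}|p_i(x_j)|\le C(m/l)^{d+1}\le\tfrac12
\]

when \(l\) is a sufficiently large constant multiple of \(m\), up to rounding. The inverse of the matrix \((p_i(x_j))\) then has absolute row sums at most two, and (2.11) follows. \(\square\)

### 2.3 The Horizon

We first show that zeros in \(B(\rho)\) force a function to be small almost up to distance \(T_n\).

**Proposition 2.8.** Let \(0<\lambda<1\) and \(M>0\), and let \(n\) be sufficiently large. Suppose that \(h(x)=\int e^{ix\cdot\omega}\,d\nu(\omega)\) is real, vanishes on \(X_n\), and satisfies \(\int e^{Q(\lambda|\omega|_*)}\,d|\nu|\le1\). Then \(|h|\le e^{-MT_n}\) on \(B(\lambda^5T_n)\).

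**Proof.** Note that \(Q^{-1}(k)/k\to1/\kappa\). We can thus arrange that \(X_n\) has property \(Z(k,r,A)\) with

\[
\frac{e\,r\,Q^{-1}(k)}{\lambda(1-\lambda)k}\le(9A)^{-1/(1-\lambda)} . \tag{2.12}
\]

If \(\kappa=\infty\), use Lemma 2.7(a) with \(1-\delta=\lambda\). If \(\kappa<\infty\), use Lemma 2.7(b) with a small fixed \(r\). In both cases (2.5) and (2.6) show that \(T_n=o(k)\) and that \(s=\lambda k\) satisfies \(\tau(s)\ge(\lambda^2-o(1))T_n\).

Write \(x\in B(\lambda^5T_n)\) as \(x_0+tv\) with \(|v|=1\). For large \(n\) we have \(|t|/\lambda\le\lambda\tau(s)\). Let \(P(u)=\sum p_ju^j\) be the approximation of \(e^{itu/\lambda}\) from Lemma 2.4, taken with a sufficiently large exponent. Substituting \(u=\lambda v\cdot\omega\) and integrating against \(e^{ix_0\cdot\omega}d\nu\) gives

\[
|h(x)|\le\tfrac12e^{-MT_n}+\sum_{j\le s}|p_j|\lambda^j|\partial_v^jh(x_0)| .
\]

Let \(R\) maximise \(u^ke^{-Q(u)}\) over \(u>0\). Then \(\|h\|_{(k)}\le\lambda^{-k}R^ke^{-Q(R)}\). The left derivative of \(Q\) at \(R\) lies between \(Q(R)/R\) and \(k/R\), so \(R\le Q^{-1}(k)\). Since \(|P|\le2e^{Q(R)}\) on \([-R,R]\), inequality (2.7) gives \(|p_j|\le2\cdot3^kR^{-j}e^{Q(R)}\). The sum above is therefore at most

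\[
2(3A)^k\sum_{j\le\lambda k}\frac{(rR/\lambda)^{k-j}}{(k-j)!}\le2k\,3^{-k},
\]

where we used \(l!\ge(l/e)^l\) and (2.12). This is smaller than \(\frac12e^{-MT_n}\) for large \(n\). \(\square\)

In the other direction, no combination of the observations carries appreciable information about a bounded frequency band beyond distance \(T_n\). The truncation in the proof is in the spirit of Tijdeman's (1971) estimates for exponential sums.

**Proposition 2.9.** Let \(\chi\in C_c^\infty(\mathbb R^d)\), \(\varepsilon>0\) and \(q\in\mathbb N\). There is \(C\) such that, for all large \(n\), all \(F\in E_n\) and all \(|x|\ge(1+\varepsilon)T_n\),

\[
\Big|\int\chi(\omega)F(\omega)e^{-ix\cdot\omega}\,d\omega\Big|\le C|x|^{-q}\|F\|_S .
\]

**Proof.** Only a lower bound on \(S\) will be used. Replacing \(Q\) by \(Q(\cdot/\lambda)\) replaces \(a\) by \(\lambda a\) and \(\tau\) by \(\tau/\lambda\). Since \(\varepsilon\) is arbitrary, (2.1) allows us to assume that \(S(\omega)\ge ce^{-2Q(|\omega|_*)}\).

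Choose \(\lambda,\delta\in(0,1)\) such that \(\lambda^{-2}(1+\delta)(1+2\delta)<1+\varepsilon\). Take \(k\) and \(A\) from Lemma 2.7(c). By (2.5) and (2.6), \(\tau(k)\le(1+2\delta)T_n\) for large \(n\). Put

\[
R=a(k),\qquad N=\lceil(1+\delta)k+\Lambda R\rceil,
\]

where the constant \(\Lambda\ge e\) is chosen below. By (2.5), the number \(T'\) in Lemma 2.5 is at most \(\lambda^{-1}(1+\delta)\tau(k)+O(1)\). Hence

\[
\lambda|x|-T'\ge c|x| . \tag{2.13}
\]

*Step 1: replacing \(F\) by a polynomial.* Let \(G\) be the Taylor polynomial of \(F\) of degree \(N\) at the origin, and let \(\Theta=\|Ge^{-Q(|\cdot|_*)}\|_{L^2(B_*(R))}\). For \(1\le r\le R\) and \(|\beta|=j\le k\), rescaling (2.8) gives

\[
|\partial^\beta F(0)|\le j!\,r^{-j}C^Ne^{Q(r)}\Theta .
\]

Choose \(C_0\) such that \(\|\omega\|_1\le C_0|\omega|_*\) on \(\mathbb R^d\). If \(z\in\mathbb C^d\) and \(\|z\|_1\le C_0r\), property \(U(k,A)\) yields

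\[
|F(z)-G(z)|\le\sum_{l>N}\frac{(AC_0r)^l}{l!}\max_{|\beta|\le k}|\partial^\beta F(0)|\le e^{Q(r)}\Theta\sum_{l>N}C_1^l\max_{j\le k}\frac{R^{l-j}}{(l-j)!},
\]

with \(C_1\) independent of \(\Lambda\). Here \(l-j\ge\Lambda R\) and \(l-j\ge\delta l/(1+\delta)\), so the last maximum is at most \((e/\Lambda)^{\delta l/(1+\delta)}\). For a large fixed \(\Lambda\) we obtain

\[
|F(z)-G(z)|\le4^{-N}e^{Q(r)}\Theta . \tag{2.14}
\]

Taking \(z=\omega\) and \(r=\max\{1,|\omega|_*\}\) shows that \(\Theta\le C\|F\|_S+C4^{-N}R^{d/2}\Theta\). Since \(N\ge R\to\infty\), it follows that \(\Theta\le C\|F\|_S\).

By (2.14) with fixed \(r\) and Cauchy's estimates, the derivatives of \(F-G\) up to order \(q\) are \(O(\Theta)\) on the support of \(\chi\). Integration by parts shows that \(F-G\) contributes \(O(\Theta|x|^{-q})\) to the integral. It remains to treat \(G\).

*Step 2: restriction to lines.* Choose \(\eta\) with \(|\eta|_*=1\) and \(x\cdot\eta=|x|\). Write \(\omega=\xi+\lambda u\eta\), where \(u\in\mathbb R\) and \(\xi\cdot\eta=0\). (If \(d=1\), then \(\xi=0\) and integration in \(\xi\) is omitted.) On the support of \(\chi\) we have \(|\xi|_*\le L\) and \(|u|\le L-1\) for some \(L\) independent of \(x\). Define

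\[
P_\xi(u)=G(\xi+\lambda u\eta),\qquad\chi_\xi(u)=\chi(\xi+\lambda u\eta),\qquad\Theta_\xi=\|P_\xi e^{-Q(|\cdot|)}\|_{L^2(-R,R)} .
\]

For \(|\xi|_*\le L\) we have \(|\xi+\lambda u\eta|_*\le\max\{|u|,L/(1-\lambda)\}\). Thus \(\int_{|\xi|_*\le L}\Theta_\xi^2\,d\xi\le C\Theta^2\) for large \(n\).

Let \(\zeta\in C_c^\infty(-1,1)\) equal one near zero. The standard almost analytic extension

\[
\tilde\chi_\xi(u+iy)=\zeta(y)\sum_{j=0}^q\chi_\xi^{(j)}(u)\frac{(iy)^j}{j!}
\]

is supported in the disc of radius \(L\) and satisfies \(|\bar\partial\tilde\chi_\xi|\le C|y|^q\), uniformly in \(\xi\) and \(\eta\). Green's formula in the lower half-plane, Lemma 2.5 and (2.13) give

\[
\Big|\int\chi_\xi(u)P_\xi(u)e^{-i\lambda|x|u}\,du\Big|\le C\Theta_\xi\int_0^1y^{q-1/2}e^{-(\lambda|x|-T')y}\,dy\le C\Theta_\xi|x|^{-q}.
\]

Integration in \(\xi\) and the Cauchy–Schwarz inequality complete the proof. \(\square\)

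**Theorem 2.10.** Suppose that Assumptions 2.1 and 2.2 hold, and define \(T_n\) by (2.4). For all \(0<\varepsilon<1\) and \(M>0\),

\[
\sup_{|x|\le(1-\varepsilon)T_n}V_n(x)=O(e^{-MT_n})\qquad\text{and}\qquad\inf_{|x|\ge(1+\varepsilon)T_n}V_n(x)\to K(0,0)
\]

as \(n\to\infty\).

**Proof.** The first claim follows from (2.1), (2.2) and Proposition 2.8 with \(\lambda^5=1-\varepsilon\). For the second, (2.2) gives

\[
\sqrt{K(0,0)-V_n(x)}=\sup_{F\in E_n,\ \|F\|_S\le1}\Big|\int Fe^{-ix\cdot\omega}S\,d\omega\Big| .
\]

The measure \(d\omega/S\) is locally finite and \(\|S\|_{1/S}<\infty\). For any \(\delta>0\) there is therefore \(\chi\in C_c^\infty\) with \(\|S-\chi\|_{1/S}\le\delta\). By the Cauchy–Schwarz inequality and Proposition 2.9, the supremum is at most \(\delta+C/T_n\) whenever \(|x|\ge(1+\varepsilon)T_n\). \(\square\)

Under (D1) the sets need not be nested. The convergence is consequently uniform over all sets of \(n\) points in a given bounded interval, however they cluster.

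### 2.4 Rates of Non-Inclusion

Call \(w\) a *weight* if \(w\in L^1+L^\infty\) and \(w(\omega)\ge c(1+|\omega|_*)^{-2\sigma}\) for some \(\sigma\in\mathbb N\). Define

\[
\|f\|_{w,r}=\sup\Big\{\Big|\int f\varphi\Big|:\varphi\in L^2,\ \operatorname{supp}\varphi\subset B(r),\ \|\hat\varphi\|_w\le1\Big\}.
\]

This is the analogue of (2.3) for a field of finite smoothness, with spectral density \(w\), that is observed on all of \(B(r)\). If \(w\) is constant, Plancherel's theorem gives

\[
\|f\|_{w,r}^2=\frac1{(2\pi)^dw}\int_{B(r)}f^2 . \tag{2.15}
\]

A function is *band-limited* if it is a tempered distribution whose Fourier transform has compact support, called its spectrum. Such a function is smooth, and all its derivatives grow at most polynomially. A non-zero polynomial has spectrum \(\{0\}\).

**Theorem 2.11.** Suppose that Assumptions 2.1 and 2.2 hold. Let \(f:\mathbb R^d\to\mathbb R\) be band-limited with spectrum \(\Sigma\), let \(w\) be a weight, and let \(0<\varepsilon<1\).

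(a) If \(w\le S\) in a neighbourhood of \(\Sigma\), then \(\|I_nf\|_K\le\|f\|_{w,(1+\varepsilon)T_n}+o(1)\).

(b) For every \(M>0\) we have \(\sup_{|x|\le(1-\varepsilon)T_n}|f(x)-I_nf(x)|=O(e^{-MT_n})\).

(c) If \(w\ge S\) in a neighbourhood of \(\Sigma\), then \(\|I_nf\|_K\ge\|f\|_{w,(1-\varepsilon)T_n}-o(1)\).

**Proof.** For \(r\ge1\), let \(\zeta_r\) be a smooth function that equals one on \(B(r)\), vanishes outside \(B(r+1)\) and has derivatives bounded uniformly in \(r\). If \(\varphi\) is admissible in the definition of \(\|\cdot\|_{w,r}\) and \(g\) is smooth, the lower bound on \(w\) gives the Sobolev estimate

\[
\Big|\int g\varphi\Big|\le C\|\zeta_rg\|_{H^\sigma}. \tag{2.16}
\]

In particular, \(\|f\|_{w,r}\) grows at most polynomially in \(r\).

For (a) and (c), choose an even \(\chi\in C_c^\infty\) with \(0\le\chi\le1\) that equals one near the symmetric set \(\Sigma\) and is supported in the given neighbourhood. Write \(\chi=\hat\psi\), so that \(f*\psi=f\).

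(a) Let \(F=\sum c_je^{ix_j\cdot\omega}\) satisfy \(\|F\|_S\le1\), and put \(\varphi=\sum c_j\psi(\cdot-x_j)\). Then \(\int f\varphi=\sum c_jf(x_j)\) and \(\hat\varphi=\chi F\), whence \(\|\hat\varphi\|_w\le1\). Let \(\varphi_1\) and \(\varphi_2\) be the parts of \(\varphi\) inside and outside \(B((1+\varepsilon)T_n)\). Proposition 2.9 shows that, for every \(q\) and uniformly in \(F\),

\[
\int|f\varphi_2|+\|\varphi_2\|_{L^1}+\|\varphi_2\|_{L^2}=O(T_n^{-q}).
\]

Since \(w\in L^1+L^\infty\), we get \(\|\hat\varphi_1\|_w\le1+O(T_n^{-q})\). Therefore

\[
\Big|\sum_jc_jf(x_j)\Big|\le(1+O(T_n^{-q}))\|f\|_{w,(1+\varepsilon)T_n}+O(T_n^{-q}).
\]

The claim follows from (2.3) on taking \(q\) large.

(b) Part (a) with a small constant weight shows that \(\|I_nf\|_K\) is bounded by a power of \(T_n\). Take a real Schwartz function \(\psi_0\) with \(\psi_0(0)=1\) and spectrum in \(B_*(1)\). For \(|x|\le(1-\varepsilon)T_n\), the function

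\[
h=\psi_0(\cdot-x)\,(f-I_nf)
\]

vanishes on \(X_n\). Write \(h(y)=\int e^{iy\cdot\omega}\,d\nu(\omega)\), and let \(\lambda^5=1-\varepsilon\).

The Fourier transform of \(\psi_0(\cdot-x)f\) is supported in a fixed compact set and bounded by a power of \(T_n\). Multiplying \(I_nf\) by \(\psi_0(\cdot-x)\) convolves its spectral measure with a measure on \(B_*(1)\) of fixed total variation. Also, \(Q(\lambda(r+1))\le Q(\lambda'r)+C\) for any fixed \(\lambda'\in(\lambda,1)\). By (2.1), the integral \(\int e^{Q(\lambda|\omega|_*)}\,d|\nu|\) is thus bounded by a power of \(T_n\), uniformly in \(x\). Proposition 2.8 now gives the required bound on \(h(x)=f(x)-I_nf(x)\).

(c) Let \(\varphi\) be admissible for \(r=(1-\varepsilon)T_n\), and put \(u=\varphi*\psi\). Then \(\int f\varphi=\int fu\) and \(\|\hat u\|_S=\|\chi\hat\varphi\|_S\le1\). Hence

\[
\Big|\int f\varphi\Big|\le\Big|\int(I_nf)u\Big|+\int|f-I_nf||u|\le\|I_nf\|_K+\int|f-I_nf||u| .
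\]

By (2.16), \(|u(x)|\le C_q(1+\operatorname{dist}(x,B(r)))^{-q}\) for every \(q\), uniformly in \(\varphi\) and \(n\). The part of the last integral over \(B((1-\varepsilon/2)T_n)\) tends to zero by (b). The rest tends to zero because \(f\) grows polynomially and \(|I_nf|\le C\|I_nf\|_K\) is bounded by a power of \(T_n\). \(\square\)

**Corollary 2.12.** Suppose that Assumptions 2.1 and 2.2 hold. Let \(f\) be a polynomial of degree \(p\) with leading homogeneous part \(f_p\ne0\).

(a) If \(S(\omega)\sim w(\omega)=c\|\omega\|_2^{-\gamma}\) as \(\omega\to0\), where \(0\le\gamma<d\), then

\[
\|I_nf\|_K^2\sim\|f_p\|_{w,1}^2\,T_n^{2p+d-\gamma}.
\]

(b) If \(S\) is continuous at the origin, then

\[
\|I_nf\|_K^2\sim\frac1{(2\pi)^dS(0)}\int_{B(T_n)}f^2 .
\]

(c) If \(S\) is continuous at the origin and \(S\le S(0)\), then

\[
\|I_nf-f\mathbf 1_{B(T_n)}\|_{L^2(\mathbb R^d)}=o\big(\|f\mathbf 1_{B(T_n)}\|_{L^2(\mathbb R^d)}\big).
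\]

**Proof.** A change of variables gives \(\|f\|_{w,r}^2=r^{d-\gamma}\|f(r\,\cdot)\|_{w,1}^2\). This is asymptotic to \(r^{2p+d-\gamma}\|f_p\|_{w,1}^2\), since \(\|\cdot\|_{w,1}\) is a norm on \(\Pi_p\). Apply Theorem 2.11 with the weights \((1\pm\varepsilon)w\) and let \(\varepsilon\to0\) to obtain (a). Part (b) is the case \(\gamma=0\), by (2.15).

If \(S\le S(0)\), then \(\|h\|_{L^2}^2\le(2\pi)^dS(0)\|h\|_K^2\) for \(h\in H_K\). Thus (b) gives \(\int(I_nf)^2\le(1+o(1))\int_{B(T_n)}f^2\). By Theorem 2.11(b), \(I_nf-f\) tends to zero in \(L^2(B((1-\varepsilon)T_n))\). That ball carries the fraction \((1-\varepsilon)^{2p+d}+o(1)\) of \(\int_{B(T_n)}f^2\). Letting \(\varepsilon\to0\) proves (c). \(\square\)

If \(K(\cdot,0)\) is integrable, then \(S\) is continuous and \((2\pi)^dS(0)=\int K(x,0)\,dx\). If \(K\) is also non-negative, then \(S\le S(0)\). For such kernels the corollary shows how non-inclusion comes about. The interpolant follows the polynomial to the horizon and is relatively small in mean square beyond it, and its squared norm is proportional to the energy of the polynomial inside.

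## 3 Examples

In the first two examples \(|\cdot|\) is the Euclidean norm.

For the Gaussian kernel \(K(x,y)=\exp(-|x-y|^2/(2\ell^2))\) we have \(Q(r)=\ell^2r^2/4\) and \(a(s)=2\sqrt s/\ell\). Under (D1) or (D2),

\[
T_n\sim\ell\,(d!\,n)^{1/(2d)}\qquad\text{and}\qquad\|I_n1\|_K^2\sim\frac{\sqrt{d!\,n}}{2^{d/2}\Gamma(d/2+1)} .
\]

The best linear unbiased estimator of a constant mean thus has variance of order \(n^{-1/2}\) in every dimension. The constant depends on neither the lengthscale nor the sampling density. For \(d=1\) and \(f(x)=x^p\), the maximum likelihood estimate of the scale satisfies

\[
\frac{\|I_nf\|_K^2}n\sim\frac{\ell^{2p}}{\sqrt{2\pi}\,(p+1/2)}\,n^{p-1/2}.
\]

For equispaced points this is the rate conjectured by Xu and Stein (2017).

The inverse multiquadric \(K(x,y)=(1+|x-y|^2)^{-\beta}\), where \(\beta>0\), has spectral density proportional to \(|\omega|^{\beta-d/2}\mathcal K_{d/2-\beta}(|\omega|)\). Here \(\mathcal K\) is the modified Bessel function of the second kind. Hence \(Q(r)=r/2\) and \(a(s)=\pi s\). Under any of (D1)–(D3),

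\[
T_n\sim\frac{\log n}{\pi d}.
\]

To double the range of extrapolation one must, to leading order, square the number of points. If \(2\beta>d\), then

\[
\|I_n1\|_K^2\sim\frac{\Gamma(\beta)}{\Gamma(\beta-d/2)\Gamma(d/2+1)}\Big(\frac{\log n}{\pi d}\Big)^d .
\]

If \(2\beta<d\), Corollary 2.12(a) with \(\gamma=d-2\beta\) gives growth of order \((\log n)^{2\beta}\). For the inverse quadratic on the line (\(d=\beta=1\)), arbitrary points in a bounded interval and \(f(x)=x^p\),

\[
\|I_nf\|_K^2\sim\frac{2(\log n)^{2p+1}}{(2p+1)\pi^{2p+2}} .
\]

The scale estimate therefore tends to zero for every polynomial, although no non-zero polynomial belongs to the RKHS.

The horizon need not be round. The product kernel \(\prod_{i=1}^d(1+(x_i-y_i)^2)^{-1}\) has \(S(\omega)=2^{-d}e^{-\|\omega\|_1}\). Under Assumption 2.2, its horizon is the boundary of a cube with half-side asymptotic to \((\pi d)^{-1}\log n\).

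Finally, the restriction \(\kappa<\infty\) in (D3) cannot be removed. Take the Gaussian kernel and a Cartesian grid of \(n=l^d\) points in a cube, with \(d\ge2\). Then \(1-V_n(x)\) is the product of the corresponding univariate quantities. By Theorem 2.10 for \(d=1\), the transition occurs on the boundary of the cube with half-side \(\ell\sqrt l\), whereas for random points it occurs on a Euclidean sphere.

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68(3):337–404.

Batenkov, D., Demanet, L., and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems*, 35(1):015011.

Bizeul, P. and Klartag, B. (2025). Polynomial approximation in \(L^2\) of the double exponential via complex analysis. *arXiv:2502.07448*.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in \(n\) variables. *Mathematics of the USSR-Izvestiya*, 7(2):345–356.

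Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics*, 190(6):791–802.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19:297–331.

Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problems. *arXiv:2101.11968*.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21:269–304.

Karvonen, T. (2021). On non-inclusion of certain functions in reproducing kernel Hilbert spaces. *arXiv:2102.10628v1*.

Karvonen, T. (2023). Small sample spaces for Gaussian processes. *Bernoulli*, 29(2):875–900.

Karvonen, T. (2026). Bumps and polynomials in RKHSs of translation-invariant kernels. *arXiv:2102.10628*, revised version.

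Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. *arXiv:2608.26974*.

Koehler, F. and Wu, B. (2025). Constructive approximation under Carleman's condition, with applications to smoothed analysis. *arXiv:2512.04371*.

Levin, E. and Lubinsky, D. S. (2001). *Orthogonal Polynomials for Exponential Weights*. Springer.

Madych, W. R. and Nelson, S. A. (1992). Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *Journal of Approximation Theory*, 70(1):94–114.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation*, 32(2):307–338.

Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10):4635–4643.

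Tijdeman, R. (1971). On the number of zeros of general exponential polynomials. *Indagationes Mathematicae*, 33:1–7.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60:901–915.

Vazquez, E. and Bect, J. (2010). Pointwise consistency of the kriging predictor with known mean and covariance functions. In *mODa 9: Advances in Model-Oriented Design and Analysis*. *arXiv:0912.1479*.

Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA Journal on Uncertainty Quantification*, 5(1):138–175.

Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 56(4):1773–1790.
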